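# Boolean Games: The Cost of Inferring Threshold Goals from Equilibria Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Adiga, Kraus, Maksimov and Ravi showed that a PRINCIPAL can infer the goals in a Boolean game by inhibiting agents and imposing taxes. We study their limited information setting. Goals are threshold functions, each agent controls a variable of its own goal, and a query returns an equilibrium without saying who is satisfied. Suppose that goals have at most $r$ variables and that components of the goal overlap graph have at most $k\ge2$ agents. For $r\ge k^2$, we prove that the worst-case number of queries is $\Theta(kr/\log k)$, for both deterministic and randomized algorithms. In particular, the binary search proposed for this setting does not work, and a linear scan can be improved by a factor of order $\log k$ and no more. The lower bound holds for a union of independent games, each of which alone needs only $O(r)$ queries. For a family of games built from an arbitrary digraph, we also find the leading constant: it is the fractional number of kernel-perfect sets needed to cover the digraph.

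## 1 Introduction

An agent in a Boolean game [Harrenstein *et al.*, 2001] sets the variables it controls so as to satisfy its goal and, subject to that, to pay as little as possible. Adiga *et al.* [2020] ask how many taxation queries a PRINCIPAL needs to infer the goals. They color the goal overlap graph and query one color class at a time. With $\chi$ colors and threshold goals on at most $r$ variables, this takes $O(\chi\log r)$ queries, provided that the agents report whether their goals are achieved. Section 6 of their paper drops these reports and again proposes binary search and coloring. They leave lower bounds as an open direction.

We determine what inference costs without the reports. The answer depends on a particular feature of their model. If any part of the game has no equilibrium, the whole response is "No equilibrium". A query that is worth the risk in one small game can therefore be useless when it is put to many such games at once. This forces the PRINCIPAL to test only agents whose dependencies guarantee an equilibrium, and the size of such sets is a Ramsey-type quantity.

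### 1.1 Summary of Results

All results concern threshold goals with limited information, where each agent controls a variable of its own goal. The algorithms work whichever equilibrium the agents choose. The lower bounds use one fixed rule of choice, given in Section 2.

**One agent.** If an agent controls $q$ of the $r$ variables in its goal and the other agents are inhibited, exactly $\lceil (r-1)/q\rceil$ deterministic queries are needed. Binary search must thus be replaced by a scan, and coloring then gives $\chi(r-1)$ queries (Section 2).

**A tight bound.** If components of the goal overlap graph have at most $k\ge2$ agents, then $O(kr/\log k+k^2)$ queries suffice (Section 4). For $r\ge k^2$, randomized algorithms need $\Omega(kr/\log k)$ queries on some games with $O(r^4\log r)$ agents. These games have $\chi\le k$, so in this range the coloring bound is optimal up to a logarithmic factor (Sections 5 and 6).

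**An exact rate.** From a digraph $D$ on $k$ nodes we build a community of $k$ agents whose goals share $R$ variables and have $\lceil\sqrt R\rceil$ private variables each. Let $k=o(\sqrt R)$. One community can be inferred with $(1+o(1))R$ queries. Sufficiently many independent communities take $(1\pm o(1))\kappa(D)R$ queries, where $\kappa(D)$ is a fractional covering number defined through kernels (Section 6).

**Non-adaptive queries.** For $r>\chi$, the worst-case number of deterministic non-adaptive queries is exactly $\chi(r-1)$ (Section 6).

### 1.2 Related Work

Taxation in Boolean games is due to Wooldridge *et al.* [2013], and dependency graphs between players to Bonzon *et al.* [2007]. The query model, the goal overlap graph and the coloring method come from Adiga *et al.* [2020]; our comments on that work refer to its conference text. We know of no earlier query lower bound for their limited information setting. Adiga *et al.* [2022] infer threshold and symmetric functions of graph dynamical systems, where the values of the functions are observed. Zhang *et al.* [2025] learn utilities by paying no-regret agents. In neither model can a query fail for lack of an equilibrium.

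Our games are related to public goods games on networks. Bramoullé and Kranton [2007] connect equilibria of such games with maximal independent sets. Papadimitriou and Peng [2021] study directed networks, where pure equilibria of the best-shot game are kernels and need not exist. Lemma 2 adapts this known correspondence. We also use a theorem of Duchet [1980] on kernels and the bounds of Stearns [1959] and Erdős and Moser [1964] on transitive subtournaments.

## 2 Definitions and Preliminaries

**Games and layouts.** The variables are partitioned into sets $\Phi_i$, where agent $i$ controls $\Phi_i$. The goal of $i$ is that at least $\theta_i$ variables of a set $\Gamma_i$ equal 1. As in Section 6 of [Adiga *et al.*, 2020], we assume that $\theta_i\in[1..|\Gamma_i|]$ and $q_i=|\Gamma_i\cap\Phi_i|\ge1$. The sets $\Phi_i$ and $\Gamma_i$ form the **layout**. The **goal overlap graph** joins $i$ and $j$ when $\Gamma_i\cap\Gamma_j\neq\emptyset$. A **component** is a connected component of this graph, and $\chi$ is its chromatic number. We write $\log$ for $\log_2$.

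**Queries and responses.** A query inhibits some agents and gives the two values of each variable different taxes. The **baseline** is the assignment that gives every variable its cheaper value. Any baseline can be produced with taxes 0 and 1. An inhibited agent plays the baseline. An uninhibited agent plays a cheapest assignment that achieves its goal, given the choices of the others, and plays the baseline if there is none. The response is the assignment in one pure Nash equilibrium (NE), or "No equilibrium" if none exists.

**Statement of the problem.** The PRINCIPAL knows the layout and must find every $\theta_i$. We count queries in the worst case. A randomized algorithm must find all the thresholds with probability at least $2/3$.

Our algorithms are deterministic and use taxes 0 and 1. Our lower bounds allow arbitrary unequal taxes. They hold when each component reports its baseline if that is an equilibrium, and otherwise its lexicographically first equilibrium. This rule makes sense by the following lemma.

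**Lemma 1.** *In every NE, each variable of $\Phi_i-\Gamma_i$ has its baseline value. The NE of the game are obtained by choosing an equilibrium in each component independently.*

**Proof.** Moving a variable of $\Phi_i-\Gamma_i$ to its baseline value lowers the cost of $i$ without affecting its goal. A variable of $\Phi_i\cap\Gamma_i$ occurs only in goals of the component of $i$. ∎

We call the variables of the sets $\Phi_i-\Gamma_i$ **passive**. The goals of different components use disjoint sets of variables. Hence algorithms for different components can run in parallel, *provided that all their queries have equilibria*.

**Querying one agent.** In a **solo query**, only one agent $i$ of a component is uninhibited. Give baseline 0 to $\Gamma_i\cap\Phi_i$ and baseline 1 to exactly $w$ other variables of $\Gamma_i$, where $0\le w\le|\Gamma_i|-q_i$. If $w<\theta_i\le w+q_i$, the agent sets $\theta_i-w$ of its goal variables to 1, which reveals $\theta_i$. Otherwise it plays the baseline. In particular, one solo query decides whether $\theta_i$ equals any given value.

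**Proposition 1.** *Let $|\Gamma_i|=r$ and $q_i=q$, and let all other agents be inhibited. The optimal number of deterministic queries for finding $\theta_i$ is $\lceil(r-1)/q\rceil$. A randomized algorithm needs at least $(2r/3-1)/q$ queries.*

**Proof.** For the upper bound, cover $[1..r-1]$ by intervals of length $q$. For the lower bounds, consider any query whose baseline has $u$ ones in $\Gamma_i$. The response is the baseline unless $u<\theta_i\le u+q$. So a deterministic algorithm with $T$ queries sees the same responses for all but at most $Tq$ thresholds, and it is correct for at most $Tq+1$ thresholds. Averaging over a uniform threshold gives the randomized bound. ∎

The procedure in Section 6 of [Adiga *et al.*, 2020] uses binary search to find the least $w$ at which the agent sets all $q$ of its goal variables to 1. This happens only at $w=\theta_i-q$, since for larger $w$ the agent saves tax by setting fewer. The searched property is therefore not monotone, and Proposition 1 rules out any logarithmic substitute when $q$ is bounded. The coloring method remains valid. Agents of one color have disjoint sets $\Gamma_i$ and can be scanned together, which gives $\chi(r-1)$ non-adaptive queries.

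### 2.1 Additional Definitions

Digraphs have no loops but may have arcs in both directions between two nodes. An arc is **one-way** if its reverse is absent.

**Definition 1 (Kernels).** *A **kernel** of a node set $P$ is a set $K\subseteq P$ that contains no arc and sends an arc to every node of $P-K$. A set is **kernel-perfect** if each of its subsets has a kernel.*

This is the usual definition with the arcs reversed. For a digraph $D$, let $g(D)$ be the least positive integer such that every set that is not kernel-perfect has a subset of size at most $g(D)$ with no kernel.

**Definition 2 (Fractional covering number).** *$\kappa(D)$ is the minimum of $\sum_A\lambda_A$ over nonnegative weights on the kernel-perfect sets $A$ such that $\sum_{A\ni i}\lambda_A\ge1$ for every node $i$.*

If $D$ has $k$ nodes, then $1\le\kappa(D)\le k$. By linear programming duality, there are weights $y_i\ge0$ with

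$$\sum_i y_i=\kappa(D),\qquad \sum_{i\in A}y_i\le1\ \text{ for every kernel-perfect }A.\tag{1}$$

**Definition 3 (Community layout).** *Let $D$ be a digraph on $[1..k]$, and let $R\ge1$ and $\ell\ge0$. A **community** has $k$ agents, and agent $i$ controls one variable $x_i$. It also has disjoint sets $Z,Y_1,\dots,Y_k$ of passive variables, with $|Z|=R$ and $|Y_i|=\ell$. The goals use the sets*
$$\Gamma_i=\{x_i\}\cup\{x_j:j\to i\text{ in }D\}\cup Z\cup Y_i .$$
*The layout $F(D,R,\ell,m)$ consists of $m$ disjoint communities and one extra agent. The extra agent controls the passive variables, and its goal is a single further variable of its own.*

The extra agent is isolated, and its threshold is necessarily 1, so we ignore it. Each community is a clique of the goal overlap graph. Thus $\chi=k$ for every $D$. Throughout, we put $s=k+\ell$, so that $|\Gamma_i|\le R+s$.

## 3 Existence of Equilibria Under Simple Queries

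Fix a variable $x_i\in\Gamma_i\cap\Phi_i$ for each agent. Draw an arc $j\to i$ when $j\ne i$ and $x_j\in\Gamma_i$. In a community, this gives the digraph $D$.

A query is **simple** if, for every uninhibited agent $i$, all variables of $(\Gamma_i\cap\Phi_i)-\{x_i\}$ have baseline 1. Every query to a community layout is simple. An agent is **free** if it is uninhibited and $x_i$ has baseline 0. Its **level** $u_i$ is the number of baseline ones in $\Gamma_i$. A free agent is **pivotal** if $\theta_i=u_i+1$.

**Lemma 2.** *Under a simple query, the equilibria of a component are obtained from the baseline by raising $x_i$ to 1 for $i\in K$, where $K$ ranges over the sets of free agents such that every free agent $i$ satisfies*
$$i\in K\iff u_i+|\{j\in K:j\to i\}|=\theta_i-1.\tag{2}$$
*In particular, the baseline is an equilibrium if and only if no agent is pivotal. If $\theta_i\le u_i+1$ for every free agent, these sets $K$ are exactly the kernels of the set of pivotal agents.*

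**Proof.** Goals are monotone, so no best response lowers a variable whose baseline is 1. By Lemma 1, the only possible departure from the baseline is that a free agent raises $x_i$. It does so exactly when its goal fails with $x_i=0$ and holds with $x_i=1$. This is (2).

An agent with $\theta_i\le u_i$ never satisfies the right side of (2). A pivotal agent satisfies it exactly when it receives no arc from $K$. The remaining statements follow. ∎

**Example 1.** Three pivotal agents on a directed triangle $1\to2\to3\to1$ have no equilibrium. This is Example 2 of [Adiga *et al.*, 2020]. Now add a free agent 4 with arcs $1\to4\to3$ and $\theta_4=u_4+2$. Then $K=\{1,4\}$ satisfies (2). So the PRINCIPAL may be able to restore an equilibrium by using an agent whose threshold it already knows. A lower bound has to allow for this. □

**Lemma 3.**
*(a) Any $2^a$ nodes of a digraph include a kernel-perfect set of size $a$.*
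*(b) For every $k$, some tournament $D$ on $k$ nodes has $g(D)\le3$ and $\kappa(D)\ge k/(2\log k+1)$.*

**Proof.** We first recall Duchet's [1980] result that a set is kernel-perfect if its one-way arcs form no directed cycle. In a nonempty subset, choose a node $v$ that receives no one-way arc from the subset. Delete $v$ and its out-neighbors. This also deletes its in-neighbors. By induction the remainder has a kernel, and adding $v$ gives a kernel of the subset.

For (a), extend the one-way arcs to a tournament. A tournament on $2^a$ nodes has a transitive subtournament on $a$ nodes [Stearns, 1959], and these nodes form a kernel-perfect set.

For (b), Erdős and Moser [1964] show that some tournament on $k$ nodes has no transitive subtournament with more than $2\log k+1$ nodes. Transitive sets are kernel-perfect. Every other set contains a directed triangle, which has no kernel. Both claims follow. ∎

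## 4 Goal Inference Algorithms

Our algorithms test the possible values of each threshold from the largest down. This keeps $\theta_i\le u_i+1$, so the equilibria are kernels.

A **schedule** for a component is a sequence of simple queries, each with a kernel-perfect set of free agents. A step of the schedule **offers** the value $u_i+1$ to each of its free agents $i$.

**Lemma 4. (Descending search)** *Suppose it is known that $\theta_i\in[l_i..h_i]$ for each agent $i$ in a set $U$. Suppose a schedule of length $N$ offers each $i\in U$ the values $h_i,h_i-1,\dots,l_i$ in this order, possibly with other offers in between. Then these thresholds can be found with $N+|U|$ queries, each of which has an equilibrium.*

**Proof.** We maintain $h_i$ as an upper bound on $\theta_i$. At each step, use the baseline of that step. Leave uninhibited only the unresolved agents of $U$ to whom the step offers their current $h_i$. By Lemma 2, an equilibrium exists, and the response is a kernel $K$ of the pivotal agents.

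If $K\neq\emptyset$, every $i\in K$ has $\theta_i=h_i$. Mark these agents as resolved and repeat the step. If $K=\emptyset$, nobody is pivotal. Decrease $h_i$ by one for each uninhibited agent and move to the next step. Every agent is resolved by the end, and there are at most $|U|$ repetitions. ∎

**General layouts.** Lemma 3 supplies kernel-perfect sets of logarithmic size. Their goals may overlap arbitrarily, so their levels cannot be chosen independently. We show that a constant fraction of these levels can still be lowered together in unit steps.

**Lemma 5.** *Let $k\ge256$, $a=\lfloor(\log k)/8\rfloor$ and $\rho>k$. Let $A$ be a kernel-perfect set of $a$ agents in a component, each with $q_i\le a$ and $\rho/2<|\Gamma_i|\le\rho$. Then the thresholds of at least $a/10$ of them can be found with $O(\rho)$ queries, each of which has an equilibrium.*

**Proof.** Let $B=\bigcup_{i\in A}(\Gamma_i\cap\Phi_i)$, so that $|B|\le a^2$, and let $E_i=\Gamma_i-B$. The *type* of a variable in $\bigcup_{i\in A}E_i$ is the set of agents $i\in A$ whose $E_i$ contains it. There are fewer than $2^a$ types.

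Put $\Lambda=2^{a+1}$. Divide the variables of each type into *bundles* of size $\Lambda$, leaving fewer than $\Lambda$ over. Let $n_i$ be the number of bundles inside $E_i$. Since
$$a^2+2^a\Lambda\le4k^{1/4}\le\rho/4,$$
we have $\rho/(4\Lambda)\le n_i\le\rho/\Lambda$.

We isolate bundles by a standard sampling argument. Select each bundle independently with probability $p=\Lambda/(2\rho)$. Then $n_ip\in[1/8,1/2]$, so $E_i$ contains exactly one selected bundle with probability at least $n_ip(1-n_ip)\ge7/64$. Fix a selection for which the set $U$ of agents with exactly one selected bundle has size at least $a/10$.

Let $J=\lceil\rho/2^a\rceil$. For each type, split the variables outside the selected bundles into $J$ parts, as equally as possible. The schedule has one step for each pair $(j,f)$. The outer loop is $j=J,\dots,0$ and the inner loop is $f=\Lambda,\dots,0$. In step $(j,f)$, the uninhibited agents are those of $U$, and the variables with baseline 1 are:

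- the first $j$ parts of every type;
- the first $f$ variables of every selected bundle;
- the variables of $B-\{x_i:i\in A\}$.

This is a simple query with free set $U$. The level of $i\in U$ has the form $b_i+c_i(j)+f$, where $b_i$ is constant, $c_i(0)=0$, $c_i(J)=|E_i|-\Lambda$, and
$$0\le c_i(j)-c_i(j-1)\le\rho/J+2^a\le\Lambda .$$
Each inner loop descends in unit steps and starts no lower than the previous one ended. Hence $i$ is offered $b_i+|E_i|+1,\dots,b_i+1$ in this order.

These values lie in $[1..|\Gamma_i|]$ and omit fewer than $a^2$ of its elements. Test the omitted values first, using at most $a^3$ solo queries in total. Then apply Lemma 4 to the unresolved agents of $U$. The number of queries is at most $a^3+(J+1)(\Lambda+1)+a=O(\rho)$. ∎

> **Algorithm 1:** Inference in a component with at most $k$ agents, where $k\ge256$.
>
> 1. Put $a=\lfloor(\log k)/8\rfloor$. Resolve every agent with $q_i>a$ or $|\Gamma_i|\le k$ by solo queries.
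> 2. Group the other agents by the power of two $\rho$ with $\rho/2<|\Gamma_i|\le\rho$.
> 3. While some group has at least $2^a$ unresolved agents, choose $A$ among them by Lemma 3(a) and apply Lemma 5.
> 4. Resolve the remaining agents by solo queries.

**Theorem 1.** *If every goal has at most $r$ variables and every component has at most $k\ge2$ agents, all thresholds can be inferred with $O(kr/\log k+k^2)$ queries.*

**Proof.** For $k<256$, use at most $kr$ solo queries per component. Otherwise use Algorithm 1. Step 1 takes at most $k(r/a+k)$ queries by Proposition 1. Step 3 has at most $10k/a$ iterations, each of cost $O(r)$. The values of $\rho$ sum to less than $4r$, so Step 4 takes at most $4r2^a\le4rk^{1/8}$ queries. Every query has an equilibrium, so all components can be processed in parallel. ∎

**Community layouts.** Here we can give precise bounds.

**Proposition 2.**
*(a) The thresholds in $F(D,R,\ell,1)$ can be inferred with $R+2ks$ queries.*
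*(b) For $\ell\ge1$ and every $m$, the thresholds in $F(D,R,\ell,m)$ can be inferred with $\kappa(D)R+kR/\ell+3ks$ queries.*

**Proof.** In both cases, first test all values above $R$ with at most $ks$ solo queries. Afterwards, every $x_i$ has baseline 0.

(a) For $t=R,\dots,1$, let the baseline have $t-1$ ones in $Z$ and no others, and leave all unresolved agents uninhibited. By induction their thresholds are at most $t$. By Lemma 2, the response is the baseline exactly when none of them has threshold $t$. After any other response, including "No equilibrium", test the value $t$ for each agent by a solo query. This happens at most $k$ times, so the total is at most $ks+R+k^2$.

(b) Take a basic optimal solution $(\lambda_A)$ in Definition 2. It has at most $k$ nonzero weights. A *block* uses each set $A$ as the free set $\lceil\lambda_A\ell\rceil$ times. It has at most $\kappa(D)\ell+k$ steps, and each agent is free in at least $\ell$ of them. On the first $\ell$ of these occasions, give $Y_i$ exactly $\ell-1,\dots,0$ baseline ones, and afterwards none.

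In block $j=1,\dots,\lceil R/\ell\rceil$, give $Z$ exactly $\max(R-j\ell,0)$ baseline ones. Every agent is then offered $R,\dots,1$ in order. Apply Lemma 4 to all communities in parallel. The total is at most
$$ks+(R/\ell+1)(\kappa(D)\ell+k)+k\le\kappa(D)R+kR/\ell+3ks.\qquad∎$$

## 5 A Lower Bound for Adaptive Algorithms

The algorithm in Proposition 2(a) uses queries that may have no equilibrium. We show that such queries lose their advantage when there are many communities.

**Theorem 2.** *Let $D$ have $k$ nodes. Put $\kappa=\kappa(D)$, $g=g(D)$ and $L=\lceil2R^g\ln(100kR)\rceil$. Suppose a randomized algorithm infers the thresholds in $F(D,R,\ell,m)$ with $T$ queries.*

1. *If $m\ge16kL$, then $T\ge\kappa(R-10ks)/8$.*
2. *If $m\ge16kLR^{k+1}$, then $T\ge\kappa(R-4ks)$.*

**Proof.** Put $c=2ks$. We may assume that $R>2c$ and $T\le kR$, since otherwise both bounds hold. Draw all thresholds independently and uniformly from $[1..R]$. By averaging, it suffices to show that a deterministic algorithm violating the claimed bound succeeds with probability less than $2/3$. We run the algorithm against a referee who examines the thresholds gradually.

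**Probes.** Initially every agent $i$ is *hidden* and has candidate set $C_i=[1..R]$. A *probe* of a hidden agent $i$ at a value $t\in C_i$ checks whether $\theta_i=t$. If so, the probe is a *hit* and $i$ becomes *exposed*. If not, $t$ is removed from $C_i$. When $|C_i|$ falls to $c$, the referee reads $\theta_i$, and again $i$ becomes exposed.

The *history* consists of everything the referee has examined. Its actions and answers will depend only on the history, and hence so will the queries. Therefore, given the history, the thresholds of the hidden agents are independent and uniform on their candidate sets. Each of these sets has more than $c$ elements.

**Three kinds of communities.** Fix a query and a community. Let $w$ be the number of baseline ones in its set $Z$, and call $I=[w+1..w+s]$ its *window*. In (2), the quantity $u_i+|\{j\in K:j\to i\}|$ always lies in $[w..w+s-1]$. So an agent with $\theta_i\notin I$ never wants to raise its variable. The equilibria of the community are thus determined once we know which agents have thresholds in $I$ and what those thresholds are.

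Call the community *spoiled* for this query if one of its exposed agents has a threshold in $I$. This covers the situation of Example 1. If the community is not spoiled, let $A$ be the set of its hidden free agents with $u_i+1\in C_i$. Only members of $A$ can be pivotal. Call the community *calm* if $A$ is kernel-perfect, and *risky* otherwise.

Given the history, a risky community has no equilibrium with probability at least $R^{-g}/2$. To see this, choose $P\subseteq A$ with $|P|\le g$ and no kernel. With probability at least
$$R^{-g}(1-ks/c)=R^{-g}/2,$$
all agents of $P$ are pivotal and all other hidden agents have thresholds outside $I$. The exposed agents also have thresholds outside $I$. A solution of (2) would then be a kernel of $P$.

**The referee.** If at least $L$ communities are risky, the referee answers "No equilibrium" without making any probe. We call this answer *blind*. Otherwise it treats each community as follows.

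1. If the community is not spoiled, probe every $i\in A$ at $u_i+1$. If there is no hit, nobody is pivotal, so the baseline is an equilibrium and is the one this community reports.
2. If the community is spoiled, or Step 1 had a hit, probe each hidden agent at the values of $I\cap C_i$, for as long as it stays hidden. This determines all equilibria of the community.

The referee now knows the true response and gives it.

Only a blind answer can be false. Given the history, the communities are independent, so a blind answer is false with probability at most
$$(1-R^{-g}/2)^L\le1/(100kR).$$
By a union bound, the run against the referee differs from the true run with probability at most $1/100$.

If some agent is hidden at the end, the output is correct with conditional probability at most $1/(c+1)\le1/3$. Since $1/100+1/3+1/4<2/3$, it remains to prove that
$$\Pr[\text{all agents become exposed}]\le1/4.\tag{3}$$

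**How many probes are made.** Take weights $y_i$ as in (1). For a community, let $N_i$ be the number of probes of its agent $i$, and put $W=\sum_iy_iN_i$. Let $\nu$ be the number of queries with non-blind answers at which the community is risky.

Step 1 adds at most 1 to $W$ when the community is calm, and at most $\kappa$ when it is risky. In Step 2, the window contains one of the $k$ thresholds of the community. Over the whole run, Step 2 therefore involves at most $k(2s-1)\le c$ values. No agent is probed twice at the same value. Hence
$$W\le T+\kappa\nu+\kappa c,\qquad \sum_{\text{communities}}\nu\le LT.\tag{4}$$

**How many probes are needed.** Given the history, the $j$-th probe of an agent is a hit with probability $1/(R-j+1)$, whichever value is probed. So the following experiment generates histories with the same distribution. Draw an independent uniform $\sigma_i\in[1..R]$ for each agent. Declare its $j$-th probe a hit exactly when $j=\sigma_i$. If its threshold has to be read, draw it uniformly from $C_i$. We prove (3) in this experiment, where an exposed agent has
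$$N_i=\min(\sigma_i,R-c)\ge\sigma_i(R-c)/R.\tag{5}$$

**Part 1.** Suppose that $T<\kappa(R-5c)/8$. For each community, put $X=\sum_iy_i\sigma_i/(\kappa R)$. These variables are independent, lie in $[0,1]$ and have mean at least $1/2$. By Chebyshev's inequality, their average exceeds $1/4$ except with probability at most $4/m\le1/4$.

Suppose that the average exceeds $1/4$ and all agents are exposed. By (5), the average of $W$ exceeds $\kappa(R-c)/4$. By (4) and $m\ge\kappa L$, it is at most $2T+\kappa c<\kappa(R-c)/4$. This contradiction proves (3).

**Part 2.** Suppose that $T<\kappa(R-2c)$. The number of communities in which every $\sigma_i$ equals $R$ is binomial with mean $\mu=mR^{-k}\ge16kLR$. By Chebyshev's inequality, it exceeds $\mu/2>LT$ except with probability at most $4/\mu\le1/4$.

In that case, (4) shows that one of these communities has $\nu=0$, and hence $W\le T+\kappa c<\kappa(R-c)$. If all its agents were exposed, (5) would give $W=\kappa(R-c)$. So one of them stays hidden, which proves (3). ∎

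## 6 Tight Bounds for Inference with Limited Information

**Theorem 3.** *Let $k\ge2$ and $r\ge k^2$. Over layouts with at most $r$ variables per goal and at most $k$ agents per component, the worst-case number of queries needed to infer threshold goals with limited information is*
$$\Theta(kr/\log k),$$
*for both deterministic and randomized algorithms. The lower bound holds with $O(r^4\log r)$ agents.*

**Proof.** The upper bound is Theorem 1. For $k<5$, the lower bound follows from Proposition 1, applied to a goal with one variable of the agent's own and $r-1$ passive variables.

For $k\ge5$, put $k'=\lfloor k/5\rfloor$, and let $D$ be the tournament on $k'$ nodes from Lemma 3(b). Apply Part 1 of Theorem 2 with $\ell=0$, $R=r-k'$ and $m=16k'L$. Since $R-10k'^2\ge r-11k'^2\ge r/2$, we get
$$T\ge\frac{k'r}{16(2\log k'+1)}.$$
As $g(D)\le3$, the number of agents is $mk'+1=O(k^2r^3\log r)$. ∎

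By Proposition 2(a), each community in this construction can be inferred alone with $O(r)$ queries. The same number would suffice for the whole game if each component responded separately. The factor $k/\log k$ is thus caused entirely by the shared response "No equilibrium".

**Theorem 4.** *Let $R\to\infty$, let $D$ be any digraph on $k=o(\sqrt R)$ nodes, and let $\ell=\lceil\sqrt R\rceil$. If $m$ satisfies the condition in Part 2 of Theorem 2, the optimal number of queries for $F(D,R,\ell,m)$ is $(1\pm o(1))\kappa(D)R$, for both deterministic and randomized algorithms.*

**Proof.** Both $ks$ and $kR/\ell$ are $o(R)$, and $\kappa(D)\ge1$. Combine Proposition 2(b) with Part 2 of Theorem 2. ∎

**Example 2.** If all dependencies are mutual, or if $D$ is acyclic, then $\kappa(D)=1$. A directed cycle of odd length $k$ has $\kappa(D)=k/(k-1)$, since its kernel-perfect sets are exactly its proper subsets. The tournaments of Lemma 3(b) have $\kappa(D)=\Omega(k/\log k)$. For given $k$ and $m$, all these layouts have the same goal overlap graph. □

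**Non-adaptive queries.** If all queries are fixed in advance, the coloring bound cannot be improved by even one query.

**Theorem 5.** *Let $r>k\ge1$. Over layouts with at most $r$ variables per goal and $\chi\le k$, the worst-case number of deterministic non-adaptive queries needed to infer threshold goals with limited information is exactly $k(r-1)$.*

**Proof.** The upper bound was given in Section 2. For the lower bound, let $D$ have all possible arcs on $k$ nodes, and use $F(D,r-k,0,m)$ with $m=k(r-1)$. The agents of a community have the same $r$ goal variables, and hence the same level $u$.

Call a query *crowded* in a community if it has $f\ge2$ free agents there. Then $u+f\le r$, so we may give these agents the thresholds $u+1,\dots,u+f$. With these thresholds there is no equilibrium. Indeed, (2) forces every member of $K$ to have threshold $u+|K|$, so $|K|\le1$. The agent with threshold $u+|K|+1$ then violates (2).

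Now fix $T<k(r-1)$ queries. Take a maximal matching between queries and communities in which they are crowded. Choose thresholds in each matched community so that its matched query returns "No equilibrium".

Since $T<m$, some community is unmatched. By maximality, each unmatched query has at most one free agent there. So some agent $i$ of this community is free in at most $r-2$ unmatched queries. At least two values of $\theta_i$ make it pivotal in none of them. With all other thresholds fixed, these two values give identical responses to every query. ∎

## 7 Future Work

Theorem 3 assumes that $r\ge k^2$. For $\sqrt r<k\le r$, our results give only $\Omega(r^{3/2}/\log r)$ and $O(kr/\log k+k^2)$. In that range a window may contain many known thresholds, and Example 1 suggests that the PRINCIPAL could make use of them. We also do not know whether Theorem 1 holds with $\chi$ in place of the component size. Finally, our lower bounds let a component report its baseline whenever that is an equilibrium. It would be interesting to know how much a PRINCIPAL gains by seeing all the equilibria.

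## References

- [Adiga *et al.*, 2020] A. Adiga, S. Kraus, O. Maksimov, and S. S. Ravi. Boolean games: Inferring agents' goals using taxation queries. In *Proc. IJCAI*, 2020.
- [Adiga *et al.*, 2022] A. Adiga, C. J. Kuhlman, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, and R. E. Stearns. Using active queries to infer symmetric node functions of graph dynamical systems. *Journal of Machine Learning Research*, 23(251):1–43, 2022.
- [Bonzon *et al.*, 2007] E. Bonzon, M.-C. Lagasquie-Schiex, and J. Lang. Dependencies between players in Boolean games. In *Proc. ECSQARU*, pages 743–754, 2007.
- [Bramoullé and Kranton, 2007] Y. Bramoullé and R. Kranton. Public goods in networks. *Journal of Economic Theory*, 135:478–494, 2007.
- [Duchet, 1980] P. Duchet. Graphes noyau-parfaits. *Annals of Discrete Mathematics*, 9:93–101, 1980.
- [Erdős and Moser, 1964] P. Erdős and L. Moser. On the representation of directed graphs as unions of orderings. *Publ. Math. Inst. Hungar. Acad. Sci.*, 9:125–132, 1964.
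- [Harrenstein *et al.*, 2001] P. Harrenstein, W. van der Hoek, J.-J. Meyer, and C. Witteveen. Boolean games. In *Proc. TARK*, pages 287–298, 2001.
- [Papadimitriou and Peng, 2021] C. Papadimitriou and B. Peng. Public goods games in directed networks. In *Proc. ACM EC*, 2021. arXiv:2106.00718.
- [Stearns, 1959] R. Stearns. The voting problem. *American Mathematical Monthly*, 66:761–763, 1959.
- [Wooldridge *et al.*, 2013] M. Wooldridge, U. Endriss, S. Kraus, and J. Lang. Incentive engineering for Boolean games. *Artificial Intelligence*, 195:418–439, 2013.
- [Zhang *et al.*, 2025] B. H. Zhang, T. Lin, Y. Chen, and T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.
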